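# Near-optimal cost for hop-constrained spanning trees at a depth independent of the number of nodes

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the layered graph model of Gouveia, Simonetti and Uchoa for the hop-constrained minimum spanning tree problem (HMSTP), in undirected graphs with arbitrary positive costs. Let $z$ be its linear programming bound for the hop limit $H$. We show how to find, in polynomial time, a spanning tree of cost at most $(1+\varepsilon)z$ and depth $(H/\varepsilon)^{O(1/\varepsilon)}$. Unlike the earlier guarantees for arbitrary costs, neither bound depends on the number of nodes. We also obtain cost $O(1/\varepsilon)\,z$ at depth $O(H^{2+\varepsilon})$ and cost $2Hz$ at depth $H^2$, for both spanning and Steiner trees. For Steiner trees, $H^2$ is the exact threshold: for every fixed $H\ge2$, it is NP-hard to achieve any constant cost ratio at depth $H^2-1$. For spanning trees the same holds below depth $H(H+1)/2$. Finally, achieving $\varepsilon=0$ at any fixed depth is NP-hard, even for $H=2$.

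**Keywords** Hop constraints · Layered graphs · Linear programming rounding · Bicriteria approximation

**Mathematics Subject Classification** 90C27 · 90C35 · 68W25

## 1 Introduction

An instance of the hop-constrained minimum spanning tree problem (HMSTP) consists of an undirected graph $G=(V,E)$ with $V=\{0,1,\dots,n\}$, positive rational edge costs $c_e$, and an integer $H$. The *depth* of a tree containing the root $0$ is the largest number of edges on a path starting at the root. The task is to find a cheapest spanning tree of depth at most $H$. In the hop-constrained Steiner tree problem (HSTP), the tree only has to contain the root and a given set $K\subseteq V\setminus\{0\}$ of terminals. We assume that $2\le H\le n$ and that the instance is feasible. We do not assume the triangle inequality.

Gouveia, Simonetti and Uchoa [10] modeled the HMSTP by directed cuts in a single layered graph, strengthening the flow model of Gouveia [9]. In their experiments, with $H=3,4,5$, the relaxation of this Hop-Cut model was integral on every HMSTP instance but one. They also asked which inequalities in the original design variables the model implies. Worst-case theory gives little reason to expect such a good bound. The HMSTP contains set cover already for $H=2$, and the directed cut relaxation has a polynomial integrality gap on general layered digraphs [18].

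For arbitrary costs, Kortsarz and Peleg [17] obtained the ratio $O(\log n)$ when $H$ is fixed. Most other algorithms allow the tree to exceed the hop limit. Marathe et al. [19] obtained ratio $O(\log n)$ at depth $O(H\log n)$, and logarithmic guarantees are also known relative to a linear program [7]. Kapoor and Sarwat [16] obtained ratio $O(1/\varepsilon)$ at depth $O(Hn^\varepsilon/\varepsilon)$. Hershkowitz and Huang [12] obtained ratio $O(n^\varepsilon/\varepsilon)$ at depth $O(H/\varepsilon)$. On the negative side, constant ratios have been ruled out under an additive constant violation of the limit [3] and, for length-constrained Steiner trees, under a multiplicative violation smaller than three (see [13]). Stronger positive results hold for metric costs [1,15].

For arbitrary costs, we know of no earlier algorithm whose ratio and depth are both bounded independently of $n$. This matters because hop limits in applications are small while networks may be large. In this paper we remove the dependence on $n$. Let $z$ be the Hop-Cut bound for the limit $H$, and let $0<\varepsilon\le1$. Our results are the following.

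| Problem | Depth | Cost | Status |
|---|---|---|---|
| HMSTP, HSTP | $H^2$ | $2Hz$ | polynomial (Theorem 1) |
| HMSTP, HSTP | $O(H^{2+\varepsilon})$ | $O(1/\varepsilon)\,z$ | polynomial (Theorem 2) |
| HMSTP | $(H/\varepsilon)^{O(1/\varepsilon)}$ | $(1+\varepsilon)z$ | polynomial (Theorem 3) |
| HSTP, fixed $H$ | below $H^2$ | any constant times the optimum | NP-hard (Theorem 4) |
| HMSTP, fixed $H$ | below $H(H+1)/2$ | any constant times the optimum | NP-hard (Theorem 4) |
| HMSTP, $H=2$ | any constant | the optimum | NP-hard (Theorem 5) |

The third line is the main result. For fixed $\varepsilon$, the Hop-Cut bound is always attained, up to a factor $1+\varepsilon$, by a tree whose depth is polynomial in $H$. The first and fourth lines determine exactly the depth at which the HSTP begins to admit a ratio independent of $n$. The last line separates hop limits from degree limits, where a violation of one unit suffices to attain the optimal cost [21].

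Sect. 2 recalls the model and fixes notation. Sect. 3 gives the two rounding algorithms. Sect. 4 proves the main result and draws a consequence for the design space. Sect. 5 contains the lower bounds, and Sect. 6 treats diameter constraints. Sect. 7 lists what remains open. The longest proof is in the appendix.

## 2 The Hop-Cut model and its paths

The layered graph $G_L$ has a root $(0,0)$ and a node $(i,h)$ for each $i\in V\setminus\{0\}$ and $1\le h\le H$. For each edge $\{i,j\}$, taken in either order, it has an arc of cost $c_{ij}$ from $(i,h-1)$ to $(j,h)$ whenever both nodes exist. It also has an arc of cost zero from $(i,h)$ to $(i,H)$ for $1\le h<H$. The nodes $(t,H)$ with $t\in K$ are *required*, where $K=V\setminus\{0\}$ for the HMSTP. With $\delta^-(S)$ denoting the arcs that enter $S$, the relaxation is as follows.

**Relaxation of Model Hop-Cut**

$$z=\min\sum_a c_aX_a \tag{1}$$

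$$X(\delta^-(S))\ge1\quad\text{for each node set $S$ containing a required node but not the root}, \tag{2}$$

$$X\ge0. \tag{3}$$

An optimal solution $X$ can be computed in polynomial time, and $z$ is at most the cost of any feasible tree. We write $X^h_{ij}$ for the variable of the arc from $(i,h-1)$ to $(j,h)$, $i\ne j$. The design variables are $x_{ij}=\sum_hX^h_{ij}$. Additional constraints, such as $x\le1$ or indegree equations, can only increase $z$, so our upper bounds remain true with them.

By the max-flow min-cut theorem, $X$ supports a unit flow from the root to each required node $(t,H)$. We decompose this flow into polynomially many paths and regard it as a probability distribution. We record a path as a sequence $v_0=0,v_1,\dots,v_H=t$, where $(v_h,h)$ is its node in layer $h$, and $v_h=t$ in layers skipped by a final zero-cost arc. We call this sequence the *random path of $t$*. It satisfies

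$$\Pr[v_{h-1}=i,\ v_h=j]\le X^h_{ij}\qquad(i\ne j). \tag{4}$$

Let $C_h$ be the cost of the walk $v_h,\dots,v_H$, where repeating a node is free.

For a node $\nu=(i,h)$ and a terminal $t$, let $d(\nu,t)$ be the least cost of an $i$–$t$ path in $G$ with at most $H-h$ edges, or $\infty$ if there is none. Then $d((v_h,h),t)\le C_h$, and

$$d(\mu,t)\le c_a+d(\nu,t)\qquad\text{for every arc } a=(\mu,\nu). \tag{5}$$

Since $G$ is undirected, two paths from the same node can be concatenated.

**Property 1** *Let $\nu$ be in layer $h$, with $d(\nu,t)$ and $d(\nu,w)$ finite. Then $G$ has a $t$–$w$ path with at most $2(H-h)$ edges and cost at most $d(\nu,t)+d(\nu,w)$.*

Our algorithms *buy* paths of $G$ and return a breadth-first search tree of their union, with unneeded branches removed. It is therefore enough to bound the total cost bought and the number of bought edges needed to go from each terminal to the root. We will also use the following standard fact.

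**Property 2** *Let $Q$ be a positive integer. From a forest with $m$ edges one can delete at most $m/Q$ edges so that any two nodes of a remaining component are at most $2(Q-1)$ edges apart.*

To see this, root each tree, classify the edges by the depth of their lower end modulo $Q$, and delete the smallest class.

## 3 Rounding the model at a depth independent of $n$

### 3.1 Depth $H^2$

The first algorithm applies the filtering and clustering method of Shmoys, Tardos and Aardal [20] to one layer at a time. Kantor and Peleg [15] also treat bounded-depth trees as hierarchies of facility location problems, for metric costs and with a ratio exponential in $H$. Here the cluster centers remain terminals in every layer and keep their original flows, so the losses do not multiply.

Fix a terminal $t$. We define events $\Omega_H\supseteq\dots\supseteq\Omega_0=\emptyset$ for its random path, with $\Pr[\Omega_h]=h/H$. The event $\Omega_H$ is the whole space. For $h<H$, the event $\Omega_h$ consists of the paths of $\Omega_{h+1}$ with the smallest values of $C_h$. If necessary, we split the probability of one path between two copies of it. For $0\le h<H$, let $r_t(h)$ be the minimum of $C_h$ on $\Omega_{h+1}\setminus\Omega_h$. Put

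$$W_t(H)=\{t\},\qquad W_t(h)=\{i\ne0: d((i,h),t)\le r_t(h)\}\quad(1\le h<H).$$

On $\Omega_h$ we have $v_h\in W_t(h)$.

The algorithm starts with $A_H=K$ and proceeds as follows.

1. For $h=H-1,\dots,1$, scan $A_{h+1}$ in nondecreasing order of $r_t(h)$. Put $t$ in $A_h$ if $W_t(h)$ is disjoint from $W_w(h)$ for every $w$ already in $A_h$. Otherwise, take a $w\in A_h$ whose set meets $W_t(h)$. Buy a $t$–$w$ path with at most $2(H-h)$ edges and cost at most $2r_t(h)$, which exists by Property 1.
2. For each $t\in A_1$, buy a path to the root with at most $H$ edges and cost at most $r_t(0)$. Set $A_0=\emptyset$.

**Theorem 1** *For the HMSTP and the HSTP, one can find in polynomial time a tree that connects the terminals to the root, has depth at most $H^2$, and has cost at most $2Hz$.*

*Proof* A terminal reaches the root using at most one bought path for each value of $h$. The number of edges is at most $H+\sum_{h=1}^{H-1}2(H-h)=H^2$.

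Let $t\in A_{h+1}\setminus A_h$. The path bought for $t$ costs at most $2r_t(h)$. The event $\Omega_{h+1}\setminus\Omega_h$ has probability $1/H$. On this event $C_h\ge r_t(h)$, and $v_g\in W_t(g)$ for all $g>h$. Hence, by (4),

$$\frac{r_t(h)}{H}\le\sum_{g=h+1}^{H}\ \sum_{j\in W_t(g)}\ \sum_i c_{ij}X^g_{ij}. \tag{6}$$

For each $g$ in this sum we have $t\in A_g$, and the sets $W_t(g)$, $t\in A_g$, are pairwise disjoint. So the right-hand sides of (6), added over all terminals, total at most $z$. □

### 3.2 A cost ratio independent of $H$

A little more depth removes the dependence of the ratio on $H$. The second algorithm works through cost scales instead of layers. At each scale it first joins the terminals that are about to be discarded to one another, so that only a few of them need an expensive path. The details are in the appendix.

**Theorem 2** *Let $B\ge2$ be an integer. For the HMSTP and the HSTP, one can find in polynomial time a tree that connects the terminals to the root, has depth at most $12BH^2$, and has cost at most $18(4+\log_BH)\,z$.*

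Taking $B=\lceil H^\varepsilon\rceil$ gives depth at most $24H^{2+\varepsilon}$ and cost at most $18(4+1/\varepsilon)z$. Taking $B=2$ gives depth $O(H^2)$ and cost $O(\log H)\,z$. A variant described at the end of the appendix achieves the latter cost at depth $O(H\log n)$. Thus, for hop constraints, the ratio $O(\log n)$ of [19] becomes $O(\log H)$, at depth $O(H\min\{H,\log n\})$.

## 4 Attaining the Hop-Cut bound within $1+\varepsilon$

For spanning trees, the constant in Theorem 2 can be reduced to $1+\varepsilon$. The reason is that a small part of a shallow tree, measured by cost, is enough to make any other spanning tree shallow. The proof uses the shifting technique [14] on cost scales. Cutting and reconnecting a minimum spanning tree was used for random costs by Angel, Flaxman and Wilson [2].

**Lemma 1** *Let $M$ and $T$ be spanning trees, where $T$ has depth at most $L$ for an integer $L\ge2$. Let $q$ be a positive integer. In time polynomial in the input size and $q$, one can find $F\subseteq T$ with $c(F)\le7c(T)/q$ such that every node is within $5(qL)^{q+2}$ edges of the root in $M\cup F$.*

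*Proof* Scale the costs so that all exceed $1$, and put $\beta=qL$ and $Q=q\beta^q$. An edge has *class* $i$ if $\beta^{i-1}<c_e\le\beta^i$. Choose $a\in\{-q+1,\dots,0\}$ so that the edges of $T$ with class congruent to $a$ modulo $q$ cost at most $c(T)/q$ in total. Put these edges in $F$.

For $k\ge0$, let $\tau_k=\beta^{a+kq}$, and let $n_k$ be the number of edges of $T$ that cost more than $\tau_k$. Summing a geometric series for each edge gives

$$\sum_kn_k\tau_k\le2c(T). \tag{7}$$

Deleting these $n_k$ edges splits $T$ into $n_k+1$ *clusters*. The *top* of a cluster is its node nearest to the root. Say that a node $v\ne0$ has *type* $k$ if its parent edge in $T$ has cost in $(\tau_k,\tau_{k+1}]$. Every $v\neq0$ has exactly one type $k$, and it is the top of a cluster for that $k$. For each $k$ with $n_k>0$, we enlarge $F$ in two steps.

First, choose $n_k$ edges of $M$ that form a spanning tree on the clusters. For each of their $2n_k$ ends, add to $F$ the path in $T$ from that end to the top of its cluster. An edge inside a cluster that costs more than $\tau_k/\beta$ has class $a+kq$ and is already in $F$. The added cost is therefore at most $2n_kL\tau_k/\beta=2n_k\tau_k/q$. The tops of clusters that are adjacent in the chosen tree are now at most $2L+1$ edges apart in $M\cup F$.

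Second, apply Property 2 to the tree on the clusters, and call the components *groups*. At most $n_k/Q$ groups do not contain the root. In each such group that has nodes of type $k$, choose one of least depth in $T$ and add its parent edge to $F$. The added cost is at most $n_k\tau_{k+1}/Q=n_k\tau_k/q$.

By (7), $c(F)\le c(T)/q+6c(T)/q$.

Now let $v$ have type $k$. If its group contains the root, then $v$ reaches the root by moving from top to top. Otherwise it reaches in the same way the chosen node of the group, and then the parent of that node. In both cases $v$ reaches a node of strictly smaller depth in $T$, using at most $2(Q-1)(2L+1)+1\le5QL$ edges of $M\cup F$. At most $L$ such moves lead to the root, and $5QL^2\le5(qL)^{q+2}$. □

**Theorem 3** *Let $0<\varepsilon\le1$, and let $M$ be a minimum spanning tree of an HMSTP instance. In time polynomial in the input size and $1/\varepsilon$, one can find a spanning tree of depth $(H/\varepsilon)^{O(1/\varepsilon)}$ and cost at most*

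$$c(M)+\varepsilon z\le(1+\varepsilon)z. \tag{8}$$

*Proof* Theorem 2 with $B=H$ gives a spanning tree $T$ of depth at most $L=12H^3$ and cost at most $90z$. Apply Lemma 1 with $q=\lceil630/\varepsilon\rceil$. A breadth-first search tree of $M\cup F$ costs at most $c(M)+\varepsilon z$ and has depth at most

$$f(H,\varepsilon)=5(12qH^3)^{q+2}.$$

It remains to show that $c(M)\le z$. For a nonempty $S\subseteq V\setminus\{0\}$, apply (2) to the set of all copies of the nodes of $S$. This gives $x(\delta^-(S))\ge1$. By Edmonds' theorem [5], a nonnegative vector satisfying these inequalities dominates a convex combination of spanning arborescences. Hence $c(M)\le\sum c_{ij}x_{ij}=z$. □

For the first bound in (8), the order $1/\varepsilon$ of the exponent cannot be improved. Take integers $q,w\ge2$, and let $n=w^q-1$. Join consecutive nodes at cost $1/4$. For $1\le i<q$, join consecutive multiples of $w^i$ at cost $w^i$. Define the parent of a node by decreasing its last nonzero digit in base $w$ by one. This gives a tree of depth $H=q(w-1)$ and cost at most $qn$. For $\varepsilon=1/(4q)$ we thus have $c(M)+\varepsilon z\le n/2$. In a tree of at most this cost, the path to node $n$ must use at least $n/2\ge\frac12(4\varepsilon H)^{1/(4\varepsilon)}$ edges between consecutive nodes.

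### 4.1 Inequalities implied in the design space

Particular families of inequalities in the $x$ variables were derived from the Hop-Cut model in [10]. Theorem 3 gives an approximate statement that covers all inequalities with symmetric nonnegative coefficients.

**Corollary 1** *Let $\pi\ge0$, and suppose that $\sum_{e\in T}\pi_e\ge\pi_0$ for every spanning tree $T$ of depth at most $f(H,\varepsilon)$. Then every solution of (2)–(3) for the HMSTP with limit $H$ satisfies*

$$\sum_{\{i,j\}\in E}\pi_{ij}(x_{ij}+x_{ji})\ge\frac{\pi_0}{1+\varepsilon},$$

*where $x_{j0}=0$.*

*Proof* For positive rational $\pi$, apply Theorem 3 with costs $\pi$. The general case follows by continuity. □

## 5 Lower bounds on the depth

Our constructions compose set cover instances whose gaps grow from one level to the next. This idea is due to Chuzhoy et al. [4], who used it for the asymmetric $k$-center problem. The tree of copies is in the spirit of the group Steiner constructions of Halperin and Krauthgamer [11]. Our task is to count exactly the detours that remain possible when edges can be traversed in both directions.

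A *system* $(U,\mathcal S,k)$ consists of a nonempty finite set $U$, a family $\mathcal S$ of subsets with union $U$, and a positive integer $k$. It is *coverable* if at most $k$ of the sets cover $U$. It is *$(\alpha,\delta)$-hard* if every choice of at most $\alpha k$ sets leaves at least $\delta|U|$ elements uncovered.

We use the hardness of set cover with sets of bounded size, due to Trevisan [22] and based on the reduction of Feige [6]. For every constant $\alpha$ there are a constant $\Delta$ and a polynomial reduction from 3SAT to systems whose sets have size at most $\Delta$, with the following property. A satisfiable formula gives a coverable system, and an unsatisfiable formula gives a system with no cover by at most $(\alpha+1)k$ sets.

We may assume that $k\ge|U|/\Delta$, since otherwise the formula is known to be unsatisfiable. In the unsatisfiable case, any $\alpha k$ sets leave more than $k$ elements uncovered, because otherwise $k$ further sets would complete a cover. The system is then $(\alpha,\delta)$-hard with $\delta=1/\Delta$.

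Given constants $m$ and $\alpha_1$, we apply this reduction $m$ times to the same formula, with

$$\alpha_{h+1}=\alpha_h/\delta_h. \tag{9}$$

We obtain systems $(U_h,\mathcal S_h,k_h)$, $1\le h\le m$. Either all are coverable, or the $h$th is $(\alpha_h,\delta_h)$-hard for every $h$.

Write $N_h=|U_h|$. An *item of level $h$* is a pair $(a,S)$, where $a\in U_1\times\dots\times U_{h-1}$ is its *address* and $S\in\mathcal S_h$. Its weight is

$$\gamma_h=\frac1{N_1\cdots N_{h-1}k_h}.$$

This item *serves* $u\in U_1\times\dots\times U_m$ if $a=(u_1,\dots,u_{h-1})$ and $u_h\in S$.

**Lemma 2** *Suppose that the systems are $(\alpha_h,\delta_h)$-hard and that (9) holds. For any collection of items of total weight at most $\alpha_1$, some $u$ is served by no item of the collection.*

*Proof* We choose $u_1,u_2,\dots$ in turn. We maintain that the items of the collection whose address begins with $(u_1,\dots,u_{h-1})$ weigh at most $\alpha_h/(N_1\cdots N_{h-1})$ in total. This holds for $h=1$. If it holds for $h$, at most $\alpha_hk_h$ of these items have level $h$, so their sets miss at least $\delta_hN_h$ elements. Among the missed elements, choose $u_h$ to minimize the weight of the items whose address begins with $(u_1,\dots,u_h)$. This weight is at most $\alpha_h/(N_1\cdots N_{h-1}\delta_hN_h)$, which is the required bound for $h+1$. □

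### 5.1 The quadratic threshold

Take $m=H-1$. For $1\le h\le H-1$, the nodes of level $h$ are the sequences

$$(S_1,u_1,\dots,S_{h-1},u_{h-1},S_h),\qquad S_i\in\mathcal S_i,\quad u_i\in S_i.$$

Such a node has address $a=(u_1,\dots,u_{h-1})$ and item $(a,S_h)$. A *main edge* of cost $\gamma_h$ joins it to $(S_1,u_1,\dots,S_{h-1})$, or to the root if $h=1$. We call this the main edge *of* the node.

The nodes of level $H$ are the tuples $u\in U_1\times\dots\times U_{H-1}$, and each is its own address. A *cheap edge* joins $u$ to every node of level $H-1$ whose item serves $u$. For the HSTP this is the whole graph, and the terminals are the nodes of level $H$.

For the HMSTP we add a *connector* of cheap edges for each $h\le H-1$ and each address $a$ of length $h-1$. Let $\ell=H-h$, and let $V_a$ be the set of nodes of level $h$ with address $a$.

- If $\ell$ is even, join a new center to each node of $V_a$ by a separate path of $\ell/2$ edges.
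- If $\ell$ is odd, attach a path of $(\ell-1)/2$ edges to each node of $V_a$, and make the far ends of these paths pairwise adjacent.

The new nodes receive address $a$ and no level. Inside the connector, distinct nodes of $V_a$ are exactly $\ell$ edges apart, and every node is within $\ell$ edges of each node of $V_a$. In both graphs, a cheap edge costs $1/(2H|E|)$.

**Theorem 4** *Fix $H\ge2$ and $\alpha\ge1$. Let $\theta=H^2$ for the HSTP and $\theta=H(H+1)/2$ for the HMSTP. It is NP-hard to distinguish between the following cases:*

(i) *some tree of depth at most $H$ and cost at most $H$ connects the terminals to the root;*

(ii) *every tree of cost at most $\alpha H$ that connects the terminals to the root has depth at least $\theta$.*

*Moreover, there are instances that satisfy (ii) and have $z\le H$.*

*Proof* Take $\alpha_1=\alpha H$. The graph has polynomial size because $H$ is fixed.

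Suppose that the systems are coverable. Fix a cover of each, and assign each element to a set of the cover that contains it. Select the nodes $(S_1,u_1,\dots,S_h)$ in which $S_i$ is the set assigned to $u_i$ for $i<h$, and $S_h$ belongs to the $h$th cover. Their main edges form a tree in which each level costs at most $1$. Every node of level $H$ is adjacent to a selected node, and every $V_a$ contains a selected node. Cheap edges therefore reach all remaining terminals within depth $H$. This proves (i).

Suppose that the systems are hard, and let $T$ be a tree as in (ii). The items of the nodes whose main edges lie in $T$ weigh at most $\alpha_1$. By Lemma 2, some $u$ is served by none of them. Let $Y_h$ be the set of nodes whose address begins with $(u_1,\dots,u_{h-1})$, so that

$$V\setminus\{0\}=Y_1\supseteq\dots\supseteq Y_H=\{u\}.$$

For $h<H$, the only edges entering $Y_h$ are the main edges of its nodes of level $h$. Also, the outer end of any edge entering $Y_{h+1}$ is a node of level $h$ whose item serves $u$.

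Follow the path in $T$ from the root to $u$. Let it enter $Y_h$ for the last time at a node $y_h$ of depth $p_h$. Fix $h<H$, and let $y'$ be the predecessor of $y_{h+1}$. The item of $y'$ serves $u$. The item of $y_h$ does not, since the main edge of $y_h$ lies in $T$. So the path travels inside $Y_h$ between two distinct nodes $y_h$ and $y'$ of level $h$.

The main edges inside $Y_h$ form a forest in which $y_h$ and $y'$ are roots of different trees. This subpath must therefore use a cheap edge. In the HSTP graph it visits level $H$, so it has at least $2(H-h)$ edges. In the HMSTP graph it first descends to some level $g\ge h$, and then either steps to level $H$ (with $g=H-1$) or crosses a connector. It thus has at least $(g-h)+(H-g)=H-h$ edges. Since $p_1=1$, we obtain in the two cases

$$p_H\ge1+\sum_{h=1}^{H-1}\bigl(2(H-h)+1\bigr)=H^2,\qquad p_H\ge1+\sum_{h=1}^{H-1}(H-h+1)=\frac{H(H+1)}2.$$

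This proves (ii).

For the last assertion we use explicit systems, chosen successively so that (9) holds. Take an integer $m_h\ge2\alpha_h$. Let $U_h$ consist of the $m_h$-element subsets of $\{1,\dots,2m_h\}$, let $\mathcal S_h$ consist of the $2m_h$ sets $\{u:i\in u\}$, and let $k_h=2$. Any $m_h$ sets miss an element, so the system is $(\alpha_h,1/N_h)$-hard. Hence (ii) holds.

For each node of level $h<H$, give the value $1/(m_1\cdots m_h)$ to the copy of its main edge that enters it in layer $h$. Each level then costs exactly $1$. Give the value $1$ to all zero-cost arcs and all copies of cheap edges, at a total cost of at most $1$. A unit flow to a node $u$ of level $H$ is obtained by choosing each $S_i$ independently and uniformly among the $m_i$ sets containing $u_i$. For any other terminal, with address $a$, follow the flow of some $u$ extending $a$ as far as $V_a$, and then use the connector. Thus $z\le H$. □

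### 5.2 The loss $\varepsilon$ is necessary

**Theorem 5** *For every fixed integer $L\ge2$, it is NP-hard to find, given an HMSTP instance with $H=2$, a spanning tree of depth at most $L$ whose cost is at most the optimal value of the instance.*

*Proof* Take $m=\alpha_1=L$, and put $b_h=1+h(L+1)$. Besides the root, the graph has a node $o$ of level $0$, the items of levels $1,\dots,L$, and the tuples of $U_1\times\dots\times U_L$. The tuples have level $L+1$ and are their own addresses.

Join $o$ to all items of level $1$. Join each item $(a,S)$ to all nodes of the next level whose address is $(a,u)$ for some $u\in S$. An edge between levels $h-1$ and $h$ costs $b_h$. Finally, join the root to $o$ at cost $b_0$, and to each item of level $h$ at cost $b_h+\gamma_h$. Every edge at a node of level $h$ costs at least $b_h$. Let $b$ be the sum of these lower bounds over all non-root nodes.

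If the systems are coverable, connect the root to $o$ and to all items whose sets belong to the chosen covers. Every other node has a neighbor among these in the preceding level. This gives a tree of depth $2$ and cost at most $b+L$.

Suppose that the systems are hard, and consider a spanning tree of cost at most $b+L$. No node has its parent in the next level, since that alone would add $L+1$ to the lower bound $b$. The items that are children of the root weigh at most $L$. By Lemma 2, some tuple $u$ is served by none of them. The parent of $u$ is an item of level $L$ that serves $u$. This item is not a child of the root, so its parent is an item of level $L-1$ that serves $u$. Continuing in this way down to $o$, we find that $u$ has depth $L+2$.

A tree as in the statement therefore costs at most $b+L$ if and only if the formula is satisfiable. □

The same graph shows that our upper bounds need symmetric costs. Direct the edges away from the root and towards increasing levels. Give the arcs from the root to the items of level $h$ the cost $\gamma_h$, and give all other arcs a total cost of at most $1$. With $\alpha_1=\alpha(L+1)$, the argument above shows that ratio $\alpha$ at depth $L$ is NP-hard for the directed problem with $H=2$.

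## 6 The diameter-constrained spanning tree problem

The diameter-constrained minimum spanning tree problem (DMSTP) asks for a cheapest spanning tree in which every path has at most $D$ edges. Such a tree has depth at most $H=\lceil D/2\rceil$ from a central node. Conversely, the diameter of a tree is at most twice its depth. We may therefore run the algorithms from every feasible root and keep the cheapest tree.

**Corollary 2** *Let $\mathrm{OPT}$ be the optimal value of a feasible DMSTP instance with positive costs and $D\ge3$, and let $0<\varepsilon\le1$. In time polynomial in the input size and $1/\varepsilon$, one can find a spanning tree with any one of the following guarantees:*

(i) *diameter at most $2\lceil D/2\rceil^2$ and cost at most $(D+1)\,\mathrm{OPT}$;*

(ii) *diameter $O(D^{2+\varepsilon})$ and cost $O(1/\varepsilon)\,\mathrm{OPT}$;*

(iii) *diameter $(D/\varepsilon)^{O(1/\varepsilon)}$ and cost at most $(1+\varepsilon)\,\mathrm{OPT}$.*

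## 7 Conclusion

For arbitrary symmetric costs, the Hop-Cut bound is within $1+\varepsilon$ of the cost of a spanning tree whose depth depends only on $H$ and $\varepsilon$. A ratio independent of $n$ first becomes possible at depth exactly $H^2$ for Steiner trees, and at a depth between $H(H+1)/2$ and $H^2$ for spanning trees. These are worst-case results, and the constants in Theorem 3 are far too large for computation. They also rely on counting hops, and we make no claim for general edge lengths.

Three questions remain open. The first is the exact threshold for spanning trees. The second is whether an absolute constant ratio is possible at depth $O(H^2)$. The third is whether cost $(1+\varepsilon)z$ can be reached with an exponent of $H$ smaller than order $1/\varepsilon$; the example in Sect. 4 excludes this only for the stronger bound $c(M)+\varepsilon z$.

## Appendix A: Proof of Theorem 2

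Scale the costs so that all exceed $1$, and put $\rho_s=B^s$ for $s\ge0$. A *link* is a path of $G$ with at most $2H$ edges. Define

$$g_s(c)=\begin{cases}\min\{c,\rho_s\}&\text{if } c\ge\rho_s/(BH),\\ 0&\text{otherwise,}\end{cases}\qquad z_s=\sum_ag_s(c_a)X_a.$$

For a fixed $c>0$, the scales with $\rho_s<c$ contribute at most $2c$ to $\sum_sg_s(c)$. At most $2+\log_BH$ scales satisfy $c\le\rho_s\le cBH$, and each contributes $c$. Larger scales contribute nothing. Therefore

$$\sum_sz_s\le(4+\log_BH)\,z. \tag{10}$$

**Stages and regions.** For the random path of a terminal $t$, let $\lambda_t(s)=\min\{h:C_h\le\rho_s\}$. This is the layer reached by walking back from $t$ with budget $\rho_s$, and it is nonincreasing in $s$. The *stage* of $t$ at scale $s$ is

$$\varphi_t(s)=\lfloor2\,\mathbb E\,\lambda_t(s)\rfloor\in\{0,\dots,2H\}.$$

Let $\sigma=\sigma_t(s)$ be the first scale with $\varphi_t(\sigma)=\varphi_t(s)$. The *region* of $t$ is

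$$R_t(s)=\{\nu:d(\nu,t)\le\rho_\sigma\}.$$

A region changes only when the stage changes. The random variable $\lambda_t(\sigma)-\lambda_t(s)$ is a nonnegative integer with mean less than $1/2$. Hence

$$\Pr[\lambda_t(s)=\lambda_t(\sigma)]\ge1/2. \tag{11}$$

**Active terminals.** We construct sets $K=Z_0\supseteq Z_1\supseteq\cdots$ such that the regions $R_t(s)$, $t\in Z_s$, are pairwise disjoint and avoid the root. This holds for $s=0$, because $R_t(0)$ consists of the copies of $t$.

For $s\ge1$, first discard each $t\in Z_{s-1}$ whose region $R_t(s)$ contains the root, and call the root its *target*. Scan the other terminals of $Z_{s-1}$ in nondecreasing order of $\varphi_t(s)$, breaking ties in favor of those with $\varphi_t(s)=\varphi_t(s-1)$. Put $t$ in $Z_s$ if its region is disjoint from the regions of the terminals already there. Otherwise discard $t$, and let its target be a terminal $w$ already in $Z_s$ whose region meets $R_t(s)$.

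By the definition of regions and Property 1, a discarded terminal has a link of cost at most $2\rho_s$ to its target. If the target $w$ is not the root, then

$$\varphi_w(s)<\varphi_t(s-1). \tag{12}$$

Indeed, if the stage of $t$ changed at scale $s$, then $\varphi_w(s)\le\varphi_t(s)<\varphi_t(s-1)$. If it did not change, then the stage of $w$ did, because their regions were disjoint at scale $s-1$. The tie-breaking rule then gives $\varphi_w(s)<\varphi_t(s)$.

Once $\rho_s\ge H\max_ec_e$, every $\lambda_t(s)$ is zero. By (11) every region then contains the root, so $Z_s=\emptyset$. There are thus polynomially many scales.

We next show that

$$|Z_s|\,\rho_s\le4z_s. \tag{13}$$

Let $t\in Z_s$, and suppose that the event in (11) occurs, with common value $\lambda$. The nodes $(v_h,h)$ with $h\ge\lambda$ lie in $R_t(s)$. Hence $\lambda\ge1$, and $C_{\lambda-1}>\rho_s$. The random path therefore has at most $H$ arcs with heads in $R_t(s)$ whose total cost exceeds $\rho_s$. Those cheaper than $\rho_s/(BH)$ cost at most $\rho_s/2$ together, so the values of $g_s$ on these arcs add up to at least $\rho_s/2$. By (4) and (11), the arcs with heads in $R_t(s)$ contribute at least $\rho_s/4$ to $z_s$. Since the regions are disjoint, (13) follows.

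**Joining the discarded terminals.** Fix $s\ge1$, and let $J=Z_{s-1}\setminus Z_s$. As in [16], we form a minimum spanning forest under hop-bounded distances and cut it into pieces. We bound its cost by a packing of cuts, in the manner of [8,23], carried out in $G_L$.

Let $c'$ be obtained from $c$ by replacing every cost below $\rho_s/(BH)$ by zero, and define $d'$ from $c'$ as $d$ was defined from $c$. On the complete graph with node set $J\cup\{0\}$, use the weights

$$\omega(t,w)=\min_\nu\max\{d'(\nu,t),d'(\nu,w)\},\qquad\omega(t,0)=d'((0,0),t).$$

An edge of weight $\omega$ gives a link of $c'$-cost at most $2\omega$. Its true cost is at most $2\omega+2\rho_{s-1}$.

Let $\kappa(\rho)$ be the number of components not containing $0$ in the subgraph of edges of weight at most $\rho$. Let $F$ be a minimum spanning forest of this subgraph for $\rho=\rho_s$. For $0\le\rho\le\rho_s$, exactly $\kappa(\rho)-\kappa(\rho_s)$ edges of $F$ have weight greater than $\rho$. This gives the equality in

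$$\omega(F)+\rho_s\kappa(\rho_s)=\int_0^{\rho_s}\kappa(\rho)\,d\rho\le z_s. \tag{14}$$

To prove the inequality, associate with each component $\Gamma$ counted by $\kappa(\rho)$ the set

$$S_\Gamma(\rho)=\{\nu:d'(\nu,t)\le\rho\text{ for some }t\in\Gamma\}.$$

By the definition of $\omega$, these sets are pairwise disjoint and avoid the root. Each contains a required node. So (2) gives $\kappa(\rho)\le\sum_\Gamma X(\delta^-(S_\Gamma(\rho)))$, and each arc appears at most once on the right.

Consider an arc $a=(\mu,\nu)$, and let $t_\nu\in J$ minimize $d'(\nu,\cdot)$. If $a$ enters $S_\Gamma(\rho)$, then $d'(\nu,t_\nu)\le d'(\nu,t)\le\rho$ for some $t\in\Gamma$. It follows that $t_\nu\in\Gamma$, and hence $d'(\mu,t_\nu)>\rho$. By (5), applied to $c'$,

$$d'(\nu,t_\nu)\le\rho<d'(\nu,t_\nu)+c'_a.$$

The values $\rho\in[0,\rho_s]$ for which $a$ appears therefore have measure at most $\min\{c'_a,\rho_s\}=g_s(c_a)$. Integrating proves (14).

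The forest $F$ has at most $|J|$ edges. Cut it into pieces by Property 2 with $Q=B$, and buy the links of the remaining edges. At most $\kappa(\rho_s)+|J|/B$ pieces do not contain $0$. In each of them, choose a terminal $t$ minimizing $\varphi_t(s-1)$, and buy its link to its target.

**Cost.** By (13) and (14), the links bought at scale $s$ cost at most

$$2\omega(F)+2\rho_{s-1}|J|+2\rho_s\Bigl(\kappa(\rho_s)+\frac{|J|}B\Bigr)\le2z_s+4\rho_{s-1}|Z_{s-1}|\le2z_s+16z_{s-1}.$$

By (10), the total is at most $18(4+\log_BH)z$.

**Depth.** Call $\varphi_t(s-1)$ the *final stage* of a terminal $t$ discarded at scale $s$. Using at most $2B-1$ bought links, $t$ reaches either the root or the target $w\in Z_s$ of the terminal chosen in its piece. In the second case the final stage of $w$ is at most $\varphi_w(s)$. By (12) and the choice made in the piece, this is smaller than the final stage of $t$. So at most $2H+1$ such moves lead to the root. They use at most $(2H+1)(2B-1)\cdot2H\le12BH^2$ edges. □

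**The variant with depth $O(H\log n)$.** Take $B=2$ and use the regions $\{\nu:d(\nu,t)\le\rho_s\}$, that is, take $\sigma=s$. The proof of (13) is unchanged. Link each discarded terminal directly to its target. Scale $s$ then costs at most $2\rho_s|Z_{s-1}|\le16z_{s-1}$, so the total is $O(\log H)\,z$.

Scan the terminals in nonincreasing order of the height of the trees of links already attached to them. The height at a terminal then increases only when a tree of equal height is attached to it. By induction, a tree of height $r$ has at least $2^r$ terminals. Every terminal is therefore within $1+\log_2n$ links of the root.
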